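# Inhibitory Designs of Constant Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inhibitory $(s,i)$-design identifies up to $s$ defective samples in the presence of up to $i$ inhibitors. Every superimposed $(s+i)$-code is such a design. We ask how much larger a design can be if each sample enters exactly $w$ tests, where $s$, $i\ge1$ and $w$ are fixed and the number $N$ of tests grows. For $s=1$ there is asymptotically no gain. For $s\ge2$ the maximal size is $N^{m-o(1)}$ with $m=\lceil w/(s+i-1)\rceil$, except possibly when $(s,i)=(2,1)$ and $w$ is odd.

The main result concerns $s=2$ and weights $w>i+1$ not divisible by $i+1$. Here we find the limit of the maximal size divided by $N^m$, in terms of the Erdős matching function. It is zero if $w\equiv1\pmod{i+1}$. Otherwise, for $m\ge3$, it lies strictly between the corresponding limits for superimposed $(i+2)$-codes and $(i+1)$-codes. In contrast, if $s\ge4$ and $(s-3)(m-2)\ge2$, the largest designs are asymptotically as large as the largest superimposed $(s+i-1)$-codes.

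## 1. Description of the Problem

The sign $\triangleq$ marks a definition, $[N]\triangleq\{1,\dots,N\}$, and $a\sim b$ means that $a/b\to1$ as $N\to\infty$.

Consider $N$ nonadaptive group tests. We represent a sample by its *codeword*, the set $A\subseteq[N]$ of tests which contain it. For a family $\mathsf p$ of codewords, $V(\mathsf p)$ denotes their union. In the inhibitor model [2], a test is positive if it contains a defective sample and no inhibitor. Thus defectives $\mathsf p$ and inhibitors $\mathsf I$ produce the result $V(\mathsf p)\setminus V(\mathsf I)$.

**Definition 1** [1]. A family of codewords is an *inhibitory $(s,i)$-design* if the result determines $\mathsf p$ among all pairs of disjoint subfamilies $(\mathsf p,\mathsf I)$ with $1\le|\mathsf p|\le s$ and $|\mathsf I|\le i$.

**Definition 2** [3]. A family is a *superimposed $k$-code* if no codeword is covered by at most $k$ others.

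D'yachkov, Macula, Torney and Vilenkin [1, Lemma 3] obtain inhibitory $(s,i)$-designs from superimposed $(s+i)$-codes. This method uses only the sum $s+i$. We ask what it loses, and whether the best designs also depend only on the sum.

We study the case in which each sample is divided into a fixed number $w$ of portions, so that every codeword has *weight* $|A|=w$. Let $t_N(s,i)$ and $f_N(k)$ be the maximal sizes of designs and codes of this weight. For $s\ge2$ and large $N$,
$$f_N(s+i)\le t_N(s,i)\le f_N(s+i-1).\tag{1}$$
The left inequality is the lemma just quoted, and it holds for $s=1$ too. For the right one, suppose that $s+i-1$ codewords cover another codeword $A$. Declare $i$ of them inhibitors and the rest defectives. Adding $A$ to the defectives does not change the result.

**Definition 3.** Let $M(w,m,\lambda)$ be the maximal number of $m$-subsets of $[w]$ with no $\lambda+1$ pairwise disjoint members (the Erdős matching function). For $w\ge(\lambda+1)m$ put
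$$B(m,\lambda)\triangleq\binom Nm\Big/\left(\binom wm-M(w,m,\lambda)\right).$$

Frankl and Füredi [6] proved that for $k\ge2$,
$$f_N(k)\sim B(m,b-1),\qquad\text{where }w=k(m-1)+b,\quad1\le b\le k.\tag{2}$$
The two sides of (1) therefore usually differ by a power of $N$.

Bounds for inhibitors without a weight restriction can be found in [4] and, with a small error probability, in [5]. For constant weight and $i\ge1$, we know of no earlier improvement of (1).

The case $i=0$ is the theory of union-free hypergraphs. There $t_N(2,0)$ has order $N^{\lceil4w/3\rceil/2}$ [7]. For $s\ge3$, following [8, 9], Liu, Shangguan and Zhang [10] proved that $t_N(s,0)\sim f_N(s-1)$ for almost all parameters; see also [11]. We show that inhibitors lead to three different kinds of behaviour.

**Theorem 1.** *For all $i\ge1$ and $w$, we have $t_N(1,i)\sim f_N(i+1)$.*

**Theorem 2.** *Let $w=(i+1)(m-1)+b$, where $m\ge2$ and $1\le b\le i$. Then*
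$$t_N(2,i)\sim B(m,b-2)\ \text{ if }b\ge2,\qquad t_N(2,i)=o(N^m)\ \text{ if }b=1.$$

For comparison, $f_N(i+1)\sim B(m,b-1)$, while $f_N(i+2)$ is $O(N^{m-1})$ for $b<m$ and is asymptotic to $B(m,b-m)$ otherwise. The function $M$ increases strictly with $\lambda$ in this range. Hence for $m\ge3$ and $b\ge2$, neither side of (1) is asymptotically correct.

**Theorem 3.** *Let $s\ge2$, $i\ge1$, $k\triangleq s+i$ and $w=(k-1)(m-1)+b$, where $m\ge2$ and $1\le b\le k-1$.*

*(a) Unless $(s,i)=(2,1)$ and $w$ is odd, $N^me^{-O(\sqrt{\log N})}\le t_N(s,i)=O(N^m)$.*

*(b) If $k\ge4$ and $b\ge2$, then $t_N(s,i)\ge(1-o(1))B(m,b-2)$.*

*(c) If $s\ge4$ and $(s-3)(m-2)\ge2$, then $t_N(s,i)\sim f_N(k-1)$.*

In the omitted case $m=1$, both sides of (1) are asymptotic to $N$.

Section 2 compares designs with superimposed codes and contains the upper bounds. Section 3 gives two constructions. Numerical examples and the remaining cases are in Section 4.

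## 2. Designs and superimposed codes

### 2.1 Notations

Elements of $[N]$ are called *points*. A subset of a codeword is *shared* if it lies in another codeword, and *own* otherwise.

We sometimes order a codeword as $A=(A_1,\dots,A_w)$. Elements of $[w]$ are then called *positions*, and $A_Y$ is the list of points in the positions $Y$.

### 2.2 Search for one defective

We adapt the count of own subsets used in [6].

**Lemma 1.** *If $w=(i+1)(m-1)+b$ with $1\le b\le i+1$, then $t_N(1,i)\le B(m,b-1)+O(N^{m-1})$.*

**Proof.** Call $A\setminus V(\mathsf I)$ a *residue* of $A$ if $A\notin\mathsf I$ and $|\mathsf I|\le i$. In a design, different codewords have no common residue. So only $O(N^{m-1})$ codewords have an own $(m-1)$-subset or a residue with fewer than $m$ points. Let $A$ be any other codeword.

Say that $A$ *possesses* an $m$-set which is either an own subset or a residue of $A$. No set is possessed twice.

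Suppose that $A$ has disjoint $m$-subsets $T_1,\dots,T_b$ which it does not possess. Split the rest of $A$ into $i+1-b$ sets of size $m-1$. These sets and $T_2,\dots,T_b$ are shared, so at most $i$ other codewords cover them. The resulting residue lies in $T_1$ and therefore equals $T_1$, a contradiction. Hence $A$ possesses at least $\binom wm-M(w,m,b-1)$ sets. ∎

Together with (2) and the left side of (1), this proves Theorem 1.

### 2.3 Search for two defectives

We use the triangle removal lemma [12]: for every $c>0$ there is $\delta>0$ such that an $n$-vertex graph with $cn^2$ edge-disjoint triangles has at least $\delta n^3$ triangles.

**Lemma 2.** *Under the assumptions of Theorem 2, only $o(N^m)$ codewords of an inhibitory $(2,i)$-design have $b-1$ pairwise disjoint shared $m$-subsets.*

**Proof.** Suppose that for infinitely many $N$ some design has $\Omega(N^m)$ such codewords.

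*Step 1: a homogeneous subfamily.* Order each codeword. Passing to a subsequence, choose among these codewords a subfamily $\mathcal F$ of size $\Omega(N^m)$ such that whether $A_S$ is shared depends only on $S$, and not on $A\in\mathcal F$ or on $N$. Here sharing refers to the whole design. We may now speak of shared sets of positions.

If $A_S$ takes $o(N^m)$ values on $\mathcal F$, then $S$ is shared. In particular, every $(m-1)$-set is shared. By the argument for (1), no $i+1$ shared sets cover $[w]$.

Call a position $h$ *constant* if $A_h$ is constant on $\mathcal F$ for every $N$. Say that $y$ *determines* $h$ if $A_h$ is a function of $A_y$ on $\mathcal F$ for every $N$. There are finitely many such properties, and they persist in subsequences and subfamilies. We may therefore assume that passing to a further subsequence and subfamily of size $\Omega(N^m)$ creates no new one. Consequently,
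$$\max_v|\{A\in\mathcal F:A_h=v\}|=o(N^m)\quad\text{if $h$ is not constant},\tag{3}$$
$$\sum_u\max_v|\{A\in\mathcal F:A_y=u,\ A_h=v\}|=o(N^m)\quad\text{if $y$ does not determine $h$}.\tag{4}$$

*Step 2: choice of positions.* A *link* is a pair $(y,h)$ of different positions such that $y$ determines $h$ and $h$ is not constant. An $m$-set containing a link takes at most $N^{m-1}$ values, so it is shared.

Choose disjoint shared $m$-sets $T_1,\dots,T_{b-1}$, as many as possible of which contain a link. The set $Q$ of remaining positions has size $(i+2-b)(m-1)+1\ge m+1$. Since $i+1$ shared sets cannot cover $[w]$,
$$\text{no $m$-subset of $Q$, and no set $T_j\cup\{y\}$ with $y\in Q$, is shared.}\tag{5}$$
In particular, $Q$ contains no constant position and no link.

We claim that there is no link $(y,h)$ with $y\in Q$. Otherwise $h\in T_j$ for some $j$. If $T_j$ contains no link, replace one of its positions other than $h$ by $y$. This contradicts our choice. So $T_j$ contains a link $(y',h')$. We show that $A_{T_j\cup\{y\}}$ takes $o(N^m)$ values, contrary to (5).

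If $h'\ne h$, the entries at $h$ and $h'$ are determined by the other $m-1$ entries, which suffices.

If $h'=h$, fix $\eta>0$. The values of $A_y$ are partitioned according to the corresponding value of $A_h$, and so are those of $A_{y'}$. At most $1/\eta$ classes of the first partition have more than $\eta N$ elements. By (3), they account for $o(N^m)$ codewords. On the other codewords, $(A_y,A_{y'})$ takes at most $\eta N^2$ values, so $A_{T_j\cup\{y\}}$ takes at most $\eta N^m$ values. Since $\eta$ is arbitrary, the claim follows.

Choose $K\subset Q$ of size $m-2$ and three further positions $x,y,z\in Q$. Put $X\triangleq K\cup\{x\}$. The complement of $X\cup\{y\}$ is a union of $i$ shared sets, and so is the complement of $X\cup\{z\}$. Hence each $A\in\mathcal F$ has families $\mathsf I(A)$ and $\mathsf I'(A)$ of at most $i$ other codewords with
$$A\setminus V(\mathsf I(A))=A_{X\cup\{y\}},\qquad A\setminus V(\mathsf I'(A))=A_{X\cup\{z\}}.\tag{6}$$
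Equality holds because a smaller residue would be shared, giving a cover of $A$ by $i+1$ other codewords.

*Step 3: two equal results.* Consider triples $(A,C,D)\in\mathcal F^3$ with
$$A_X=C_X,\qquad D_y=A_y,\qquad D_z=C_z.\tag{7}$$
We first show that there are $\Omega(N^{2m-1})$ of them.

Let $\mathcal F'$ consist of the members whose pair of entries at $y,z$ occurs at least $|\mathcal F|/(2N^2)$ times in $\mathcal F$. Then $|\mathcal F'|\ge|\mathcal F|/2$. For a fixed value of $A_K$, the triples $(A_x,A_y,A_z)$ with $A\in\mathcal F'$ form triangles on three copies of $[N]$. These triangles are edge-disjoint by (5), so there are at most $N^2$ of them. Hence there are $\Omega(N^2)$ of them for $\Omega(N^{m-2})$ values of $A_K$.

The removal lemma now gives $\Omega(N^{m+1})$ pairs $(A,C)$ such that $A_X=C_X$ and $(A_y,C_z)$ occurs at positions $y,z$ in $\mathcal F'$. Each pair extends to $\Omega(N^{m-2})$ triples (7).

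Discard a triple if $D_h\in V(\mathsf I(A))$ for some nonconstant $h$. By (6), $h\ne y$, so $y$ does not determine $h$. At most $N^{m-1}$ members $A$ have a given entry at $y$. Also $|V(\mathsf I(A))|\le iw$, and $(A,D)$ determines $C$. By (4), we discard $o(N^{2m-1})$ triples. In the same way, discard those with $D_h\in V(\mathsf I'(C))$ for some nonconstant $h$.

Take a remaining triple, and let $D^\circ$ be the set of nonconstant entries of $D$. The constant entries lie in both $V(\mathsf I(A))$ and $V(\mathsf I'(C))$. Therefore
$$(A\cup D)\setminus V(\mathsf I(A))=A_X\cup D^\circ=(C\cup D)\setminus V(\mathsf I'(C)).$$
The point $A_z$ lies in $V(\mathsf I(A))$, but $C_z=D_z$ does not. So $A\ne C,D$, and symmetrically $C\ne D$. Neither family of inhibitors contains $D$, since both avoid $D^\circ$. This contradicts Definition 1. ∎

For $b=1$, Lemma 2 bounds the whole design. For $b\ge2$, all but $o(N^m)$ codewords have at least $\binom wm-M(w,m,b-2)$ own $m$-subsets. This proves the upper bounds in Theorem 2.

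### 2.4 Search for several defectives

From now on $s\ge2$, $i\ge1$ and $k=s+i$.

**Lemma 3.** *If a superimposed $(k-1)$-code is not an inhibitory $(s,i)$-design, it contains one of the following configurations:*

*$(\alpha)$ codewords $A\ne C$ and a family $\mathcal D$ of $s-1$ further codewords such that $A\setminus(C\cup V(\mathcal D))$ is covered by at most $i$ codewords other than $A$, and $C\setminus(A\cup V(\mathcal D))$ is covered by at most $i$ codewords other than $C$;*

*$(\beta)$ two different codewords covered by the same $k$ further codewords.*

**Proof.** Let $(\mathsf p,\mathsf I)$ and $(\mathsf p',\mathsf I')$ have the same result, where $\mathsf p\not\subseteq\mathsf p'$. Each member of $\mathsf p\setminus\mathsf p'$ is covered by $\mathsf p'\cup\mathsf I$ and does not belong to it. Thus $|\mathsf p'\cup\mathsf I|=k$ and $|\mathsf p'|=s$. It follows that $\mathsf p'\not\subseteq\mathsf p$, and by symmetry $|\mathsf p|=s$. If $|\mathsf p\setminus\mathsf p'|=1$, we obtain $(\alpha)$ with $\mathcal D=\mathsf p\cap\mathsf p'$. Otherwise we obtain $(\beta)$. ∎

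**Definition 4.** A family is an *$(m,\lambda)$-packing* if two codewords have at most $m$ common points and no codeword has $\lambda+1$ disjoint shared $m$-subsets.

In such a family,
$$\text{any $j$ other codewords cover at most $j(m-1)+\lambda$ points of a codeword.}\tag{8}$$
Indeed, assign each covered point to one covering codeword. At most $\lambda$ of these codewords receive $m$ points.

We use the following result of Liu, Shangguan and Zhang [10, Lemma 3.1]. Fix an integer $e\ge2$ and a family $J$ of at least two $m$-subsets of $[w]$. Then there are at least $(1-o(1))\binom Nm/|J|$ codewords, each carrying a copy of $J$ which consists of own subsets, such that any $j\le e$ codewords cover at least $jw-(j-1)m$ points.

**Lemma 4.** *Under the assumptions of Theorem 3(c), $t_N(s,i)\ge(1-o(1))B(m,b-1)$.*

**Proof.** Put $\lambda=b-1$ and $e=k+2$. Let $J$ be the complement of an extremal family for $M(w,m,\lambda)$. The quoted result gives an $(m,\lambda)$-packing of the required size. By (8), it is a superimposed $(k-1)$-code.

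In $(\beta)$, $k+2$ codewords cover at most $kw$ points, which requires $2w\le(k+1)m$. However, $2w-(k+1)m\ge(k-3)(m-2)-2>0$, since $k>s$.

In $(\alpha)$, apply (8) to $A\setminus V(\mathcal D)$ and to $C\setminus(A\cup V(\mathcal D))$. The $s+1$ codewords then cover at most $(s-1)w+(2i+1)(m-1)+2\lambda$ points. The difference between $(s+1)w-sm$ and this number is $(s-3)(m-2)-1>0$.

Both configurations are therefore absent, and Lemma 3 applies. ∎

## 3. Constructions of inhibitory designs

For $s=2$, the configuration $(\alpha)$ involves three codewords, and the sparseness used above does not in general exclude it. We exclude it by arithmetic conditions instead.

### 3.1 Construction from a random MDS code

The next lemma is an additive form of the geometric construction of Alon, Moitra and Sudakov [13].

**Lemma 5.** *Fix a prime $r>29$ and let $n\to\infty$. There are $L\le30^n$ disjoint sets $U_1,\dots,U_L\subset\mathbb F_r^n$ of equal size whose union $U$ has density $1-o(1)$, such that $(u+u')/2\notin U$ for any different $u,u'$ from the same $U_l$.*

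**Proof.** Represent $\mathbb F_r^n$ by integer vectors with entries in $(-r/2,r/2)$. Let $S$ consist of the vectors whose squared norm is within $n$ of the mean squared norm. By Chebyshev's inequality, $S$ has density $1-o(1)$.

If $u,u'\in S$ agree modulo 2, their real and modular midpoints coincide. If this midpoint belongs to $S$, the parallelogram law gives $\|(u-u')/2\|^2\le2n$. The number of integer vectors of squared norm at most $2n$ is at most $\exp(2n)\big(\sum_{j\in\mathbb Z}\exp(-j^2)\big)^n<14^n$.

Greedy colouring within each parity class thus splits $S$ into at most $28^n$ classes, in each of which all midpoints of different elements avoid $S$. Cut the classes into pieces of size $\lfloor(r/29)^n\rfloor$ and discard the remainders. ∎

We also use the Pippenger–Spencer theorem in the form given by [14]. A hypergraph of fixed uniformity, with degrees at most $\Delta\to\infty$ and with every two vertices in at most one edge, is a union of $(1+o(1))\Delta$ matchings.

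**Lemma 6.** *Let $k\ge4$, $m\ge3$ and $w=(k-1)(m-1)+\lambda+2$, where $0\le\lambda\le k-3$. Then $t_N(s,i)\ge(1-o(1))B(m,\lambda)$.*

**Proof.** Put $\varepsilon\triangleq1/(4k+8)$ and fix a sufficiently large prime $r$. Choose $q=r^d$ with $q\le N<rq$, and let $G\triangleq\mathbb F_r^d$. Separate random choices below are independent.

*Step 1: admissible tuples.* Choose a uniformly random $\mathbb F_r$-linear map $H:G^w\to G^{w-m-1}$. Condition on its restriction to every set of $w-m-1$ positions being invertible. A random square matrix is singular with probability at most $1/(r-1)$, so this event has probability at least $1/2$. The kernel of $H$ is then an MDS code: arbitrary values in any $m+1$ positions extend to exactly one word.

Choose independent uniform labels $\ell_y(v)\in G$ for $y\in[w]$ and $v\in[N]$. A *tuple* is a list $A$ of $w$ different points. Its *word* is $(\ell_y(A_y))_{y\in[w]}$. Call it *admissible* if its word lies in $\ker H$.

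Given $H$, a tuple is admissible with probability $q^{-(w-m-1)}$. By the MDS property, these events are independent for two tuples which use at most $m+1$ common labels.

Call two different tuples *close* if they have equal words or more than $m$ common points. There are $O(N^{2w-j})$ pairs with $j$ common points. Given that the first tuple is admissible, the second has the same word with probability at most $q^{-(w-j)}$. If $j>m$, the same bound holds for the probability that it is admissible. So the expected number of close admissible pairs is
$$O(N^{m+1}).\tag{9}$$

*Step 2: counting configurations $(\beta)$.* A *double cover* consists of $e\triangleq k+2$ admissible tuples $A,A',D_1,\dots,D_k$ with different words, together with an assignment of each point of $A\cup A'$ to some $D_a$ containing it. We require that any $j$ of the $D_a$ receive at most $j(m-1)+\lambda$ points of $A$. We claim that the expected number of double covers is
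$$O(N^{m+k+1}).\tag{10}$$

Fix the pattern of coincidences among the $ew$ entries, the assignment, and the space $W\subseteq\mathbb F_r^e$ of linear relations among the $e$ words. There are $O(1)$ choices. Let $\omega=\dim W$, and let $ew-\nu$ be the number of different points.

Name the unit vectors of $\mathbb F_r^e$ after the tuples. Let $E_y$ be spanned by the differences of tuples having the same point in position $y$. The relations in $W$ hold in that position with probability $q^{-\omega+\dim(W\cap E_y)}$, independently for different $y$. Words of rank $e-\omega$ all lie in $\ker H$ with probability at most $2q^{-(w-m-1)(e-\omega)}$. The expected count is therefore $O(N^\xi)$, where
$$\xi=(m+1)(e-\omega)-\nu+\sum_y\dim(W\cap E_y).$$

Mark the entries of $A$ and $A'$. For each point of $A\cup A'$, also mark its entry in the assigned $D_a$. Define $E_y^0$ as above, using only marked entries, and put $\Lambda\triangleq\sum_y\dim(W\cap E^0_y)$.

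The marked entries contribute $2w$ to $\nu$. Add the other entries one at a time. Each raises $\sum_y\dim E_y$ by at most one, and if it does, it also raises $\nu$. Hence
$$\xi\le(m+1)e-2w+\Lambda-(m+1)\omega.\tag{11}$$

Let $A_y$ be assigned to $D_a$, and $A'_y$ to $D_{a'}$. The space $E_y^0$ has dimension at most two. If it has dimension two, it is generated either by $A-D_a$ and $A'-D_{a'}$ with $a\ne a'$, or by $A-D_a$ and $A-A'$.

Since the words are different, $W$ contains no difference of two tuples. Thus $\dim(W\cap E_y^0)\le1$. In the case of equality, $W$ contains a relation involving $D_a$ and at most one other of the $D$'s. Choosing among these relations a basis of their span, we see that at most $2\omega$ of the $D$'s are involved. Therefore
$$\Lambda\le\min\{w,\ 2\omega(m-1)+\lambda\}.$$

If $\omega\le k-3$, then $\Lambda-(m+1)\omega\le(k-3)(m-3)+\lambda$. If $\omega\ge k-2$, the same bound follows from
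$$w-(m+1)(k-2)=m+5-2k+\lambda\le m-3+\lambda.$$
Since $2w=m(k+1)+(k-3)(m-2)+2\lambda$, inequality (11) gives $\xi\le m+e-(k-3)-\lambda\le m+k+1$. This proves (10).

*Step 3: filters against $(\alpha)$.* A *type* $\tau$ consists of two ordered lists $(X,Y)$ and $(X',Z)$, each of $m+1$ different positions, with $1\le|X|=|X'|\le m$. For each type we define a random filter. Below, $P$ and $P'$ denote lists of $|Y|$ points.

Suppose first that $X\ne X'$ as ordered lists. Take independent uniformly random colourings $\rho,\kappa,\kappa'$ of lists of points with $L=\lceil\log N\rceil$ colours. A tuple $A$ *passes* if
$$\kappa(A_Y)=\rho(A_X),\qquad\kappa'(A_Z)=\rho(A_{X'}),\qquad\kappa(P)\ne\kappa'(P')\ \text{ for all }P,P'\subset A.$$
This has probability $(1-o(1))\pi_\tau$, where $\pi_\tau\triangleq L^{-2}$.

Two tuples which are not close both pass with probability at most $\pi_\tau^2$. Indeed, the two equations for the second tuple involve disjoint pairs of variables, and each involves a list not contained in the first tuple.

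Now suppose that $X=X'$. By the MDS property, the words $c\in\ker H$ satisfy $c_Z=\varphi c_X+\psi c_Y$ for linear maps $\varphi,\psi$, with $\psi$ invertible. Apply Lemma 5 to $G^{|Y|}$. Choose a uniformly random affine bijection $\sigma$ of this space and a uniformly random colouring $\rho$ of lists of points with colours in $[L]$. Put
$$u(P,P')\triangleq\sigma\big(\psi\,\ell_Y(P)+\ell_Z(P')\big),\qquad u(A)\triangleq u(A_Y,A_Z),$$
where $\ell_Y$ and $\ell_Z$ act entry by entry. A tuple $A$ *passes* if
$$u(A)\in U_{\rho(A_X)},\qquad u(P,P')\in U\ \text{ for all }P,P'\subset A.$$
Given $H$ and the labels, every $u(P,P')$ is uniform. The probability of passing is therefore $(1-o(1))\pi_\tau$, where $\pi_\tau\triangleq1/L$.

An admissible tuple with word $c$ has $u(A)=\sigma(2\psi c_Y+\varphi c_X)$. So if $A,C$ are admissible, have different words and satisfy $A_X=C_X$, then
$$u(A)\ne u(C),\qquad u(A_Y,C_Z)=\tfrac12\big(u(A)+u(C)\big).\tag{12}$$

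Again, two admissible tuples $A,C$ which are not close both pass with probability at most $\pi_\tau^2$. For $A_X\ne C_X$, use the independence of their colours. For $A_X=C_X$, the pair $(u(A),u(C))$ is uniform among pairs of different elements, and each $U_l$ has density at most $1/L$.

The number of types is bounded in terms of $w$, and $30^{dm}\le N^{m\log30/\log r}$. Taking $r$ large enough, we thus have $\prod_\tau\pi_\tau\ge N^{-\varepsilon}$.

*Step 4: selecting a packing.* Let $J$ be the complement of an extremal family for $M(w,m,\lambda)$. As in [10], colour the $m$-subsets of $[N]$ independently, red with probability $1/\log N$ and blue otherwise. *Select* a tuple $A$ if all of the following hold:

- it is admissible and passes all filters;
- its blue $m$-subsets are exactly the sets $A_S$ with $S\in J$;
- it survives an independent trial with success probability $\theta\triangleq N^{-1+2\varepsilon}$.

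Condition on an $m$-set $T$ being blue. Let $g_T$ be the number of selected tuples containing it, and put $\Delta\triangleq\mathbb Eg_T$. By symmetry, $\Delta$ does not depend on $T$. Steps 1 and 3 give $\Delta\ge N^{\varepsilon-o(1)}$.

Two tuples through $T$ which are not close have no other common $m$-subset. The bounds for pairs in Steps 1 and 3, together with (9) and symmetry, yield
$$\mathbb Eg_T^2\le\Delta+(1+o(1))\Delta^2+O(N\theta^2).$$
Thus $g_T/\Delta\to1$ in mean square. For some $\eta\to0$, the event $g_T>(1+\eta)\Delta$ therefore contributes only $o(\Delta)$ to $\mathbb Eg_T$.

The expected number of selected tuples is $(1-o(1))\Delta B(m,\lambda)$. Delete all those containing a blue set with $g_T>(1+\eta)\Delta$. In expectation this removes $o(\Delta N^m)$ tuples. Delete also the members of all selected close pairs and double covers. By (9) and (10), their expected number is
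$$O\big(N^{m+1}\theta^2+N^{m+k+1}\theta^{k+2}\big)=o(N^m).$$

Fix an outcome in which at least $(1-o(1))\Delta B(m,\lambda)$ tuples remain. Regard each as the set of its $|J|$ blue subsets. This hypergraph has degrees at most $(1+\eta)\Delta$, and two vertices lie in at most one edge. Hence it has a matching of size at least $(1-o(1))B(m,\lambda)$. Take the tuples of this matching as codewords.

*Step 5: the design property.* Every shared $m$-set is red, so the codewords form an $(m,\lambda)$-packing. By (8), they form a superimposed $(k-1)$-code. Also by (8), a configuration $(\beta)$ would give a double cover, so there is none.

Suppose that $(\alpha)$ occurs, and take $D\in\mathcal D$. By (8), both $A\cap(C\cup D)$ and $C\cap(A\cup D)$ have at least $w-(k-2)(m-1)-\lambda=m+1$ points. Since pairwise intersections have at most $m$ points, there is a type such that $A_X=C_{X'}$ lists $A\cap C$, and both $A_Y$ and $C_Z$ lie in $D$.

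If $X\ne X'$, then $\kappa(A_Y)=\kappa'(C_Z)$. If $X=X'$, then $u(A_Y,C_Z)\notin U$, by (12) and Lemma 5. In either case $D$ fails the filter, a contradiction. Lemma 3 completes the proof. ∎

### 3.2 Construction from a fixed Gram matrix

The second construction follows the sphere argument of Behrend [15]. Related uses of that argument for hypergraphs appear in [8, 12, 16]. An asterisk denotes the conjugate transpose.

**Lemma 7.** *Let $m\ge2$. Suppose that $k\ge4$ and $w>(k-1)(m-1)$, or that $k=3$ and $w=2m$. There are vectors $v_1,\dots,v_w\in\mathbb Z[\sqrt{-1}]^m$, any $m$ of them independent over $\mathbb C$, with the following property. For any two partitions $(Y_j)$ and $(Z_j)$ of $[w]$ into $k$ parts of size at most $m-1$, the equations*
$$v_y^*\Phi v_z=0\qquad(y\in Y_j,\ z\in Z_j,\ 1\le j\le k)$$
*force a complex $m\times m$ matrix $\Phi$ to be zero.*

**Proof.** Fix the partitions. We first find unrelated vectors $a_y,c_z\in\mathbb C^m$ such that the tensors $a_y\otimes c_z$, for the indicated pairs, span $\mathbb C^m\otimes\mathbb C^m$.

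Let $k=3$. The numbers $m-|Y_j|$ sum to $m$. Split the standard basis into sets $S_j$ of these sizes, and let the $a_y$ with $y\in Y_j$ be the basis vectors outside $S_j$. Define the $c_z$ in the same way. A tensor product of two basis vectors is missed by at most two indices $j$, so it occurs.

Let $k\ge4$. The numbers $m-1-|Y_j|$ sum to at most $m-2$. Write $\mathbb C^m=\mathbb C^2\oplus\mathbb C^{m-2}$, and choose disjoint sets $S_j$ of these sizes in a basis of the second summand. Let the $a_y$ with $y\in Y_j$ be the vector $(1,j)\in\mathbb C^2$ and the vectors of this basis outside $S_j$. Define the $c_z$ similarly, using $(1,j^2)$.

Products of two basis vectors occur as before. The tensors $(1,j)\otimes(1,j^2)$ for $j\le4$ span $\mathbb C^2\otimes\mathbb C^2$, by the Vandermonde determinant. The mixed summands are spanned because each basis vector occurs for at least two indices $j$.

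In both cases, some maximal minor of the linear system is a nonzero polynomial in $(a,c)$. The substitution $a=\bar v$, $c=v$ is an invertible linear change of variables to the real and imaginary parts of $v$. So the polynomial remains nonzero. Multiply these minors over all pairs of partitions, and multiply also by all $m\times m$ determinants of the $v_y$. The product is nonzero at some integer point. ∎

**Lemma 8.** *Under the assumptions of Lemma 7, $t_N(s,i)\ge N^m\exp(-O(\sqrt{\log N}))$.*

**Proof.** Consider the $R^{2dm}$ complex $d\times m$ matrices $A$ whose entries have real and imaginary parts in $[R]$. The Hermitian matrix $A^*A$ takes $O((dR^2)^{m^2})$ values. Keep the matrices with the most frequent value $\Gamma$, and give $A$ the codeword
$$\{(y,Av_y):y\in[w]\}.$$
These codewords use at most $w(c_0R)^{2d}$ points, where $c_0$ is a constant. Take $d=\lfloor\sqrt{\log N}\rfloor$ and the largest $R$ for which this number is at most $N$. The family then has the required size.

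Different codewords have at most $m-1$ common points, so we have a superimposed $(k-1)$-code.

For two retained matrices put $\Phi\triangleq\Gamma-A^*C$. If $\Phi=0$, then $(A-C)^*(A-C)=0$ and $A=C$. Moreover, $v_y^*\Phi v_z=0$ whenever one codeword contains both $(y,Av_y)$ and $(z,Cv_z)$.

Suppose that $(\alpha)$ occurs, and take $D\in\mathcal D$. Both $A\cap(C\cup D)$ and $C\cap(A\cup D)$ have at least $w-(k-2)(m-1)\ge m$ points. A point of the first set and a point of the second lie together in $A$, $C$ or $D$. Hence $\Phi=0$, a contradiction.

Suppose that $(\beta)$ occurs for $A$ and $C$. The $k$ covering codewords give two partitions as in Lemma 7, and again $\Phi=0$. Lemma 3 completes the proof. ∎

Together with (1) and (2), Lemmas 8 and 4 give parts (a) and (c) of Theorem 3. Lemma 6 gives part (b) for $m\ge3$. For $m=2$ we have $w=k+(b-1)$, so part (b) follows from $f_N(k)\sim B(2,b-2)$. Finally, part (b) supplies the lower bound in Theorem 2, because $2\le b\le i$ implies $k=i+2\ge4$.

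## 4. Examples

The values of $M$ used below come from the Erdős–Ko–Rado theorem and the known cases $m=2,3$ of the Erdős matching conjecture, as recalled in [10].

**1.** Let $w=12$ and $s+i=6$. The method of [1] gives size $f_N(6)\sim\binom N2/11$ for every division of this sum. The true maximal sizes depend on the division:
$$t_N(1,5)\sim\frac1{11}\binom N2,\qquad t_N(2,4)\sim\frac1{220}\binom N3,\qquad t_N(5,1)\sim\frac1{165}\binom N3.$$

**2.** The table compares the asymptotic size of inhibitory $(2,2)$-designs with the two sides of (1).

| $w$ | $f_N(4)$ | $t_N(2,2)$ | $f_N(3)$ |
|---|---|---|---|
| 4 | $N$ | $N^{2-o(1)}$, but $o(N^2)$ | $\binom N2/6$ |
| 5 | $\binom N2/10$ | $\binom N2/10$ | $\binom N2/6$ |
| 7 | $\binom N2/10$ | $N^{3-o(1)}$, but $o(N^3)$ | $\binom N3/35$ |
| 8 | $\binom N2/7$ | $\binom N3/56$ | $\binom N3/35$ |
| 11 | $\binom N3/84$ | $\binom N4/330$ | $\binom N4/210$ |

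**3.** For $(s,i)=(2,1)$ and odd $w\ge3$, Theorem 2 gives $t_N(2,1)=o(N^{(w+1)/2})$, but we do not know the exponent. This is the only case with $i\ge1$ in which the exponent remains undetermined. For $m\ge2$, we also leave the leading constant open in the following cases:

- $s=2$ and $i+1$ divides $w$;
- $s=3$;
- $s\ge4$ and $(s-3)(m-2)\le1$.
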